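\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CE}{\mathrm{CE}}
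\newcommand{\hJ}{\widehat J}
\newcommand{\hS}{\widehat S}
\newcommand{\plog}{\pi_{\mathrm{log}}}

\title{OmniMechanism Design for Multi-Round Human-AI Collaboration without Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AI systems that work with people are increasingly tuned against learned simulators of those people. An omnimechanism is a simulator that can be used in this way for many objectives at once. Existing constructions treat one round of interaction and need logs that cover every action, so their cost grows exponentially with the length of a conversation. We remove this requirement. Given $m$ bounded objectives and a baseline policy for each, we learn a single simulator such that, for every objective, softmax planning in the simulator performs as well as the baseline against the real human, up to $\eps$ and an arbitrarily small smoothing term. The algorithm uses $\widetilde O(m^2/\eps^2)$ conversations, collected in $O(m\log(1/\eps))$ batches. The human is arbitrary, and the bounds do not depend on the length of a conversation or on the number of possible contexts, messages and responses. Hence an omnimechanism can be learned from polynomially many conversations exactly when each objective can be optimized separately. The simulator can also nearly retain the cross-entropy of any given predictive model, and with $\widetilde O(m^2/\eps^3)$ conversations it predicts the real losses of its own policies. We prove that $\Omega(m/\eps^2)$ conversations are necessary, and that every experiment fixed in advance needs $2^{\Omega(m)}$. The guarantees are statistical: the running time is polynomial in the size of the conversation tree.
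\end{abstract}

\section{Introduction}

People respond to the way AI advice is presented \citep{bondi,vodrahalli}, so the presentation is part of what a designer has to optimize. The right choice also depends on the loss and on the cost of human attention, which differ between deployments. \citet{gao} address both issues with a \emph{collaborative omnimechanism}. This is one learned model of the human that yields a good policy for each objective in a family through softmax post-processing. Their construction builds on omniprediction \citep{omni,kim}, and it does not assume that the human belongs to any model class.

Their theory covers a single message from a finite menu, and they leave richer interaction open. In practice, advice is a conversation. The system shows a prediction, the expert objects, the system explains, and the expert revises. A model of the human is then a \emph{simulator}, and post-processing means planning against it, as is now done when training assistants \citep{suh}.

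The obstacle is coverage. The algorithm of \citet{gao} needs every action to be logged with probability at least $\gamma$, and its cost is polynomial in $1/\gamma$. With $H$ rounds and message set $\cA$, an action is an entire conversation plan, so $1/\gamma\geq|\cA|^H$. Coverage serves a real purpose. A planner searches over all plans, and it is drawn to untested ones on which the simulator errs favorably. Correcting one such error may simply send the planner to the next. The usual remedy is to predict the worst about whatever is untested. That remedy fails for a shared simulator, because \textbf{\textit{the worst response for one objective can be the best response for another}}.

This suggests a basic question. Suppose that we can find a good policy for each objective separately. \textbf{\textit{How much more human interaction does it take to find one simulator that is safe to plan in for all of them?}}

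\textbf{Our contributions.} We show that the extra cost is polynomial in the number $m$ of objectives and in $1/\eps$, whatever the human and whatever the form of the conversation.

(a). \textbf{Omnimechanisms without coverage.} We give an algorithm, Pool-and-Repair, that turns any $m$ baseline policies into one simulator whose planned policies match them, using $\widetilde O(m^2/\eps^2)$ conversations (Theorem~\ref{thm:main}). To our knowledge, earlier guarantees for planning in a single learned model depend on coverage, on the size of the environment, or on the complexity and approximation error of a model class. Ours involves none of these.

(b). \textbf{Faithful simulators.} The same simulator predicts the human nearly as well as any given model. With $\widetilde O(m^2/\eps^3)$ conversations, it also satisfies the decision outcome indistinguishability condition of \citet{gao} (Theorem~\ref{thm:coi}).

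(c). \textbf{Lower bounds.} Every algorithm needs $\Omega(m/\eps^2)$ conversations. Every fixed logging policy needs $2^{\Omega(m)}$, even if it is designed with knowledge of the objectives and baselines (Theorem~\ref{thm:lower}).

(d). \textbf{Extensions.} We treat planning relative to a reference policy, prior knowledge about the human, and humans who react to the mechanism as a whole. If a lottery over simulators is acceptable, the optimal rate is $\widetilde\Theta(m/\eps^2)$.

The algorithm never tries to approach the true human in a statistical distance. It repeatedly chooses the simulator under which its current policies look most nearly optimal. Replanning in this simulator cannot increase the weighted total loss against \emph{any} human, so a failure on one objective implies a real gain on the others. This step extends forecast pooling \citep{neyman} and relative pessimism \citep{armor} to several objectives. The main work is to accumulate these gains, which may be too small to measure, until no objective fails.

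\section{Setup}\label{sec:setup}

\textbf{Conversations.} Let $\cZ$, $\cA$ and $\cY$ be finite sets of contexts, actions and responses. They may be arbitrarily large, for example all texts of bounded length. An \emph{episode} starts with a context $z\sim\cD_Z$. In each of $H$ rounds the system takes an action and observes a response. A \emph{history} is a sequence $s=(a_1,y_1,\dots,a_t,y_t)$ with $0\leq t\leq H$. A history with $t=H$ is a \emph{transcript}, written $e$.

A \emph{policy} is a kernel $\pi(a\mid z,s)$, and a \emph{simulator} is a kernel $p(y\mid z,s,a)$. The real human is an unknown kernel $p^*$ of the same kind, about which we assume nothing. The learner may run independent episodes with $p^*$, using policies of its choice. A \emph{batch} is a set of episodes whose policies are chosen together.

\textbf{Objectives and post-processing.} Let $\Omega$ be a set of $m$ objectives. Each $\omega\in\Omega$ has a known loss $\ell^\omega(z,e)\in[0,1]$. Write $V^\omega(\pi;p)$ for its expectation when $z\sim\cD_Z$ and $\pi$ interacts with $p$.

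Fix an inverse temperature $\tau<\infty$. The post-processed policy $k^\omega(p)$ is defined by soft backward induction \citep{ziebart}. Suppressing $z$, set $W(e)=\ell^\omega(e)$ on transcripts and
\begin{equation}\label{eq:soft}
\begin{gathered}
Q(s,a)=\sum_y p(y\mid s,a)\,W(s,a,y),\qquad
W(s)=-\frac1\tau\log\Big(\frac1{|\cA|}\sum_a \exp(-\tau Q(s,a))\Big),\\
k^\omega(p)(a\mid s)\propto \exp(-\tau Q(s,a)).
\end{gathered}
\end{equation}
For $H=1$ this is the softmax rule of \citet{gao}. The smoothing error is $\kappa=H\log|\cA|/\tau$. We assume $\kappa\leq1$, since the loss guarantees are vacuous otherwise. Our sample bounds do not depend on $\tau$, so $\kappa$ can be made as small as desired.

\begin{example}[Multi-round consultation]\label{ex:consult}
The context holds a patient record and an AI diagnosis. An action sends a message to the physician, or ends the consultation with a decision $y_{\mathrm{final}}$. The last response reveals $y_{\mathrm{true}}$. With outcome $o=(y_{\mathrm{final}},y_{\mathrm{true}})\in\cO$, a prediction loss $\tilde l\in[0,1]^{\cO}$ and a query cost $c\in[0,1]$ define the objective
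\[
\ell^{(\tilde l,c)}=\tfrac12\big(\tilde l(o)+c\cdot(\text{number of messages sent})/H\big).
\]
\end{example}

\textbf{Our goal.} For each objective we are given a baseline policy $h^\omega$. It may be the system now in use, or the output of any learning algorithm for that objective alone.

\begin{definition}[Omnimechanism]\label{def:omni}
A simulator $p$ is an \emph{$\eps$-omnimechanism} for the baselines if
\[
V^\omega(k^\omega(p);p^*)\leq V^\omega(h^\omega;p^*)+\eps\qquad\text{for all }\omega\in\Omega.
\]
It is an \emph{$(\Omega,\cH,\eps)$-omnimechanism} if this holds for every choice of baselines from the policy class $\cH$.
\end{definition}

The second notion is that of \citet{gao}. The planner is not restricted to policies that have been tested. It sees only the simulator and its own loss.

\section{Methodology}\label{sec:method}

\subsection{Sequence Form and Proper Tasks}

Expected loss is not linear in the conditional probabilities of a simulator, but it is linear in the \emph{sequence form} \citep{stengel}. At context $z$, let $p_z(s)$ be the product of the probabilities that $p$ assigns to the responses in $s$. These vectors form the polytope
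\[
\cQ=\Big\{q\geq0:\ q(\emptyset)=1,\ \ \sum_y q(s,a,y)=q(s)\text{ for all incomplete }s\text{ and all }a\Big\}.
\]
Let $\pi_z(e)$ be the corresponding product of action probabilities. The transcript $e$ then has probability $\pi_z(e)p_z(e)$.

Let $u\in\cQ$ be the simulator that responds uniformly at random. For a target accuracy $\eps\in(0,1)$, put
\[
\theta=\eps/32,\qquad \cQ_\theta=(1-\theta)\cQ+\theta u,\qquad \cP_\theta=\cQ_\theta^{\cZ}.
\]
Every coordinate of $q\in\cQ_\theta$ is at least $\theta|\cY|^{-H}$. So $q$ determines its kernel $q(s,a,y)/q(s)$ at every history, and does so continuously. We identify $\cP_\theta$ with a set of simulators.

We treat acting and predicting in one framework. A \emph{decision} $d=(\pi,f)$ consists of a policy and a score $f(z,e)\in[0,2]$. Its risks are
\[
J_z(d;q)=\sum_e\pi_z(e)\,q(e)\,f(z,e),\qquad J(d;p)=\bE_{z\sim\cD_Z}J_z(d;p_z).
\]
Both are linear in the simulator. One episode gives an unbiased estimate of $J(d;p^*)$ with values in $[0,2]$.

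\begin{definition}[Proper task]\label{def:task}
A \emph{proper task} is a set of decisions, together with a map $k$ from $\cP_\theta$ to that set, such that for every $z$:

$(a)$. The policy and score of $k(p)$ at $z$ depend only on $p_z$, and depend on it continuously.

$(b)$. $J_z(k(p);p_z)\leq J_z(d;p_z)$ for every $p\in\cP_\theta$ and every decision $d$ of the task.
\end{definition}

When $z$ is fixed we write $k(q)$ for $q\in\cQ_\theta$. We use two kinds of task, which are shown to be proper in Lemma~\ref{lem:proper}.

\textbf{Planning tasks.} For an objective $\omega$, each policy $\pi$ is a decision with score
\[
f(z,e)=\ell^\omega(z,e)+\frac1\tau\sum_{t=0}^{H-1}\KL\big(\pi(\cdot\mid z,s_t)\,\|\,\mathrm{Unif}(\cA)\big),
\]
where $s_t$ consists of the first $t$ rounds of $e$. The map is $k^\omega$. Under every simulator, $0\leq J-V^\omega\leq\kappa$.

\textbf{The prediction task.} Fix any policy $\plog$, which need not cover anything. Each $p'\in\cP_\theta$ is a decision with policy $\plog$ and score $-\log p'_z(e)/B$, where $B=\log(|\cY|^H/\theta)$. The map is the identity. The real risk is $\CE(p')/B$, where
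\[
\CE(p')=\bE\big[-\log p'_z(e)\big]
\]
is the cross-entropy of $p'$ on conversations between $\plog$ and the real human.

\subsection{Our Algorithm}

Suppose that each of $M$ proper tasks holds a current decision $g_i$, which we call its \emph{anchor}. There may be no simulator under which all anchors are optimal. We choose one that comes closest.

\begin{lemma}[Pooling]\label{lem:pool}
Fix a context $z$, weights $w_i>0$, and a nonempty closed convex set $\cC\subseteq\cQ_\theta$. The weighted regret
\[
R(q)=\sum_{i=1}^M w_i\big[J_z(g_i;q)-J_z(k_i(q);q)\big]\geq0
\]
has a minimizer $q$ on $\cC$, and every minimizer satisfies
\[
\sum_i w_iJ_z(k_i(q);q')\leq\sum_i w_iJ_z(g_i;q')-R(q)\qquad\text{for all }q'\in\cC.
\]
The same holds with $J$ in place of $J_z$ and $\cC\subseteq\cP_\theta$.
\end{lemma}

In particular, for any scales $\sigma_i>0$ there is $p\in\cP_\theta$ with
\begin{equation}\label{eq:pool}
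\sum_i\frac{J_z(k_i(p);q')}{\sigma_i}\leq\sum_i\frac{J_z(g_i;q')}{\sigma_i}+\frac12
\qquad\text{for all }z\in\cZ,\ q'\in\cQ_\theta.
\end{equation}
The term $1/2$ leaves room for approximate optimization. Finding $p$ uses no data. We fix a deterministic rule for it that works one context at a time.

Algorithm~\ref{alg:main} alternates pooling with experiments. Its parameters are
\[
\alpha=\frac\eps4,\qquad L=\Big\lceil\log_2\frac4\eps\Big\rceil,\qquad T=11ML+10M+1,\qquad
n=\Big\lceil\frac{32}{\alpha^2}\log\frac{2M(T+1)}\delta\Big\rceil .
\]
To \emph{measure} a decision $d$ is to compute its average score $\hJ(d)$ over $n$ fresh episodes.

\begin{algorithm}[h]
\caption{Pool-and-Repair}\label{alg:main}
\begin{algorithmic}[1]
\State Given proper tasks with baseline decisions $b_1,\dots,b_M$, measure each $b_i$.
\State Set the anchor $g_i=b_i$, the champion $g_i^\star=b_i$ and the scale $\sigma_i=\alpha$ for every $i$.
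\For{at most $T$ iterations}
\State Choose $p\in\cP_\theta$ satisfying \eqref{eq:pool}.
\State Measure each $d_i=k_i(p)$ and set $\hS_i=\hJ(b_i)-\hJ(d_i)+3\alpha$.
\If{$\hS_i\geq\sigma_i$ for every $i$}
\State \Return $p$.
\ElsIf{$\hS_j\geq7\sigma_j$ for some $j$}\Comment{promotion}
\State For one such $j$, set $g_j=g_j^\star=d_j$. Leave the other tasks unchanged.
\State Replace $\sigma_j$ by the largest $\sigma'\in\{2\alpha,4\alpha,8\alpha,\dots\}$ with $3\sigma'\leq\hS_j-\sigma_j$.
\Else\Comment{repair}
\State Pick one $j$ with $\hS_j<\sigma_j$. Set $g_j=g_j^\star$, and set $g_i=d_i$ for all $i\neq j$.
\EndIf
\EndFor
\State \Return the last $p$.
\end{algorithmic}
\end{algorithm}

\paragraph{Intuitive walkthrough.} The quantity $\hS_i$ estimates the \emph{surplus} of the planned decision over its baseline, including a small allowance. The three steps act on the weighted surplus of the anchors as follows.
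\begin{enumerate}
\item \textbf{Pooling} makes the decisions consistent with one simulator. It may move surplus between tasks, but it essentially preserves the weighted total.
\item \textbf{Repair} returns a failing task to its champion, a decision known to have surplus at least $3\sigma_j$. The other tasks keep their new decisions, so the total rises. We never need to identify which tasks gained.
\item \textbf{Promotion} lowers the weight of a task that has built up a large surplus, and records the decision that achieved it.
\end{enumerate}
The weights $1/\sigma_i$ imitate the gradient of the sum of log-surpluses, as in Nash bargaining \citep{nash}. Each scale can double only $L$ times. This gives $O(ML)$ iterations, and with it the dependence $\eps^{-2}$.

\section{Theoretical Guarantees}\label{sec:theory}

We run Algorithm~\ref{alg:main} on the $m$ planning tasks and the prediction task. Proofs are in Appendices~\ref{app:proofs} and~\ref{app:lower}. The notation $\widetilde O$ hides factors polylogarithmic in $m$, $1/\eps$, $1/\delta$ and, where it appears, $|\cH|$. It hides no other dependence.

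\begin{theorem}[Omnimechanisms without Coverage]\label{thm:main}
Fix $\eps,\delta\in(0,1)$, $m$ objectives with baselines, a policy $\plog$, and any simulator $p_0$. For every $\cD_Z$ and $p^*$, Pool-and-Repair uses $O(m\log(2/\eps))$ batches and
\[
O\Big(\frac{m^2}{\eps^2}\,\log\frac2\eps\,\log\frac{2m}{\eps\delta}\Big)
\]
episodes in total. With probability at least $1-\delta$, its output $p$ has two properties:

$(a)$. $p$ is an $(\eps+\kappa)$-omnimechanism for the baselines.

$(b)$. $\CE(p)\leq\CE(p_0)+\eps\log(64|\cY|^H/\eps)$.

Training, and evaluating $p$ at a context, take a number of arithmetic operations polynomial in $(|\cA||\cY|)^H$, $H$, $m$, $\tau$, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}

In part $(b)$, $H\log|\cY|$ is the cross-entropy of uniform guessing. So a pretrained model of the human can be made safe for planning while losing about an $\eps$ fraction of that scale. Part $(a)$ reduces omnimechanism design to optimizing one objective at a time.

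\begin{corollary}[Reduction to Single Objectives]\label{cor:reduction}
Let $\cH$ be any policy class. Suppose that for each $\omega$, some algorithm uses $n_\omega$ episodes and returns, with probability $1-\delta/m$, a policy whose loss is at most $\inf_{h\in\cH}V^\omega(h;p^*)+\eps$. Then an $(\Omega,\cH,2\eps+\kappa)$-omnimechanism can be learned, with probability $1-2\delta$, from
\[
\sum_{\omega}n_\omega+\widetilde O(m^2/\eps^2)
\]
episodes. If $\cH$ is finite, $\widetilde O((|\cH|+m^2)/\eps^2)$ episodes suffice.
\end{corollary}

Conversely, an omnimechanism solves each single-objective problem with no further data. The two problems therefore have polynomially related sample complexities for every policy class and every family of humans. The offline lower bound of \citet{gao} concerns finding a good policy for one loss, and that cost appears here in $n_\omega$.

The corollary extends to all losses and costs in Example~\ref{ex:consult}. Take a grid of $m=(1+\lceil1/\eps\rceil)^{|\cO|+1}$ pairs $(\tilde l,c)$, and round to the grid before planning. Rounding changes each loss by at most $\eps/2$, so it adds at most $\eps$ to the error. For binary diagnoses $|\cO|=4$, and $m$ is polynomial in $1/\eps$.

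We next ask that the simulator also report real losses correctly. Following \citet{gao}, $p$ satisfies \emph{$(\Omega,\cH,\eps)$-collaborative outcome indistinguishability (COI)} if
\[
|V^\omega(\pi;p)-V^\omega(\pi;p^*)|\leq\eps
\]
for all $\omega\in\Omega$, both for every $\pi\in\cH$ (Hypothesis-OI) and for $\pi=k^\omega(p)$ (Decision-OI).

\begin{theorem}[COI without Coverage]\label{thm:coi}
Suppose that $\cD_Z$ is known, and let $\cH$ be a finite policy class, possibly empty. There is an algorithm that uses
\[
\widetilde O\big(|\cH|/\eps^2+m^2/\eps^3\big)
\]
episodes and, with probability at least $1-\delta$, returns a simulator that satisfies $(\Omega,\cH,2\eps+\kappa)$-COI and properties $(a)$ and $(b)$ of Theorem~\ref{thm:main}.
\end{theorem}

If $\cD_Z$ is unknown, one can regard the context as the response to a dummy first action. The simulator then generates its own contexts.

Some experiments are unavoidable even though the baselines are given, and they must be chosen adaptively. Call a learner \emph{nonadaptive} if it fixes the policies for all its episodes in advance. This includes learning from any logging policy.

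\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $m\geq8$ and $\eps<1/16$. For each statement below there are $m$ objectives, with $H=1$, one context and a common baseline, such that it holds for every $\tau$. Consider learners that output an $\eps$-omnimechanism with probability at least $2/3$ for every $p^*$.

$(a)$. Every such learner needs $\Omega(m/\eps^2)$ episodes.

$(b)$. Every such nonadaptive learner needs $2^{\Omega(m)}$ episodes.
\end{theorem}

Thus the dependence on $\eps$ in Theorem~\ref{thm:main} is optimal up to logarithms, and the dependence on $m$ is within a factor $m$ of optimal. The exponent in $(b)$ is tight up to logarithms (Proposition~\ref{prop:list}).

\begin{remark}[Computation]
The running time in Theorem~\ref{thm:main} is polynomial in the size of the tree on which \eqref{eq:soft} is evaluated. For $H=1$ it is polynomial in $|\cA|$ and $|\cY|$. For Decision-OI, time polynomial in $H$ is impossible if digital signatures exist. Let the context be a random message, let the human reveal its signature one bit per round, and let the loss be $0$ for a valid signature and $1$ otherwise. A simulator with Decision-OI error at most $1/2$ signs a fresh message with probability at least $1/2$. So training it and sampling from it cannot both be efficient.
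\end{remark}

\section{Extension}\label{sec:ext}

\textbf{Reference policies and prior knowledge.} Our analysis applies to all proper tasks (Theorem~\ref{thm:tasks}). For example, one may replace the uniform distribution in \eqref{eq:soft} and in the penalty by a reference policy, as in KL-regularized fine-tuning. At any temperature, the planned policy pays a penalty of at most $1$ per round. If the baselines do too, rescaling the scores shows that their regularized losses are matched within $\eps$ after $\widetilde O(m^2H^2/\eps^2)$ episodes, with $\widetilde O$ now also hiding logarithms of $H$.

If $p_z^*$ is known to lie in a closed convex set $\mathcal K_z\subseteq\cQ$, one may pool over $(1-\theta)\mathcal K_z+\theta u$, and the sample analysis is unchanged. An example is the knowledge that the conversation cannot change the distribution of $y_{\mathrm{true}}$, which is a linear condition in sequence form.

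\textbf{Humans who react to the mechanism.} Trust may depend on which mechanism is deployed, in addition to the messages of the current conversation. This lies outside the outcome-performative model of \citet{kim}. It is covered by taking $H=1$, with $\cA$ a finite set of mechanisms and $\cY$ the set of possible records of an episode. The planner draws a mechanism, and the human reacts arbitrarily to the one drawn. The sample bound does not depend on the number of mechanisms.

\textbf{Lotteries over simulators.} Suppose that the simulator may be drawn at random, with guarantees only on average over the draw. A standard minimax argument, in the style of \citet{perdomo}, then works in sequence form for arbitrary planners.

\begin{proposition}\label{prop:lottery}
Suppose that $\cD_Z$ is known. Let $k_1,\dots,k_M$ be arbitrary maps from simulators to policies, and let $\cF$ be a finite set of losses with values in $[0,1]$. From $O(M\eps^{-2}\log(2M|\cF|/\delta))$ episodes one can find a distribution $\nu$ over simulators such that, with probability at least $1-\delta$,
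\[
\big|\bE_{p\sim\nu}\big[V^f(k_i(p);p^*)-V^f(k_i(p);p)\big]\big|\leq\eps\qquad\text{for all }i\leq M,\ f\in\cF.
\]
\end{proposition}

Apply this to the maps $k^\omega$ and the constant maps $h^\omega$. Since $V^\omega(k^\omega(p);p)\leq V^\omega(h^\omega;p)+\kappa$, the lottery is a $(2\eps+\kappa)$-omnimechanism on average. Theorem~\ref{thm:lower}$(a)$ also holds for lotteries, so their sample complexity is $\widetilde\Theta(m/\eps^2)$. The proposition gives no guarantee for an individual draw or for the mean simulator, so it does not yield Theorem~\ref{thm:main}.

\section{Conclusion}

One simulator of an arbitrary human can support planning for $m$ objectives while remaining a good predictor. Beyond optimizing the objectives separately, it costs a number of conversations that depends only on $m$, the accuracy and the confidence. Adaptive experiments take the place of coverage.

We do not determine whether a single simulator needs $m$ or $m^2$ times $\eps^{-2}$ episodes. Theorems~\ref{thm:main} and~\ref{thm:coi} concern exact softmax planning at a temperature fixed in advance, and for other planners we obtain only a lottery. It also remains to identify structured conversations for which pooling takes time polynomial in $H$.

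\appendix

\section{Additional Related Work}

\textbf{Omniprediction and outcome indistinguishability.} The standard route to omniprediction is boosting against indistinguishability tests \citep{oi,lossoi}. \citet{kim} and \citet{gao} follow it for action-dependent outcomes, at a cost polynomial in the number of actions. Given coverage, they handle far larger loss families than we do. Theorem~\ref{thm:lower}$(a)$ shows that polynomial dependence on $m$ is the price of dropping coverage. Online methods give randomized predictors \citep{perdomo,farina}. In supervised learning, \citet{noarov} remove the randomness by spreading it over contexts and treating repeated contexts separately. Here a single context already carries an exponentially large tree. \citet{gibbs} merge loss-specific predictors into one omnipredictor for binary outcomes.

\textbf{Learning simulators for planning.} \citet{ross}, \citet{vemula} and \citet{dann} learn models from interactively collected data, with guarantees relative to a given model class. Value-aware learning \citep{vaml,grimm} fits only the quantities that planning needs. Reward-free exploration \citep{jin} supports all objectives at a cost polynomial in the number of states, which here is the number of histories.

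\textbf{Pooling and pessimism.} Lemma~\ref{lem:pool} is an instance of the duality between generalized entropy and robust Bayes decisions \citep{grunwald}. When all tasks share one scoring rule, it is the guarantee of quasi-arithmetic pooling \citep{neyman}. For one planning task, it is dual to relative pessimism \citep{armor}. Using a failure against a challenger as a certificate of progress appears in \citet{bounty}.

\section{Theoretical Results and Proofs}\label{app:proofs}

Let $\bar p\in\cP_\theta$ be given by $\bar p_z=(1-\theta)p^*_z+\theta u$. By linearity, every decision $d$ satisfies
\begin{equation}\label{eq:bias}
|J(d;\bar p)-J(d;p^*)|\leq2\theta=\eps/16.
\end{equation}

\subsection{Properness and Pooling}

\begin{lemma}\label{lem:proper}
The planning tasks and the prediction task are proper.
\end{lemma}

\begin{proof}
Planning scores lie in $[0,1+\kappa]\subseteq[0,2]$, and prediction scores lie in $[0,1]$. Condition $(a)$ holds because the coordinates of $q\in\cQ_\theta$ are bounded away from zero.

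For condition $(b)$ in a planning task, every distribution $\rho$ on $\cA$ satisfies
\begin{equation}\label{eq:gibbs}
\sum_a\rho(a)Q(s,a)+\frac1\tau\KL(\rho\,\|\,\mathrm{Unif}(\cA))
=W(s)+\frac1\tau\KL\big(\rho\,\|\,k^\omega(q)(\cdot\mid s)\big).
\end{equation}
By backward induction, the expected loss plus remaining penalty of any policy from $s$ is at least $W(s)$ under $q$. Equality holds for $k^\omega(q)$.

In the prediction task, the risk of the forecast $q'$ under $q$ exceeds that of the forecast $q$ by $B^{-1}\KL(P_q\|P_{q'})\geq0$. Here $P_q$ is the distribution of the transcript when $\plog$ interacts with $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Define
\[
G(q,q')=\sum_i w_i\big[J_z(g_i;q')-J_z(k_i(q);q')\big].
\]
This function is continuous, and it is linear in $q'$. We have $R(q)=G(q,q)$, so $R$ attains its minimum on the compact set $\cC$. Properness gives $R(q)\geq0$ and $G(q'',q)\leq R(q)$ for all $q,q''$. For $q_t=(1-t)q+tq'$ with $0<t\leq1$, it follows that
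\begin{equation}\label{eq:step}
R(q_t)=(1-t)G(q_t,q)+tG(q_t,q')\leq(1-t)R(q)+tG(q_t,q').
\end{equation}
If $q$ is a minimizer and $q'\in\cC$, then $R(q)\leq R(q_t)$. Hence $G(q_t,q')\geq R(q)$. Letting $t\to0$ gives $G(q,q')\geq R(q)$, which is the claim. The proof for $J$ is identical.
\end{proof}

\subsection{Convergence of Pool-and-Repair}

\begin{theorem}\label{thm:tasks}
For any $M$ proper tasks and baselines, Algorithm~\ref{alg:main} uses at most $M(T+1)n$ episodes in at most $T+1$ batches. With probability at least $1-\delta$, its output satisfies $J(k_i(p);p^*)\leq J(b_i;p^*)+\eps$ for every $i$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Measurements.} There are at most $M(T+1)$ measurements, each on fresh episodes. Given the past, Hoeffding's inequality bounds the probability that $|\hJ(d)-J(d;p^*)|>\alpha/4$ by $2\exp(-n\alpha^2/32)$. So with probability at least $1-\delta$, all measurements are accurate to $\alpha/4$. We work on this event.

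Define the surplus
\[
S_i(d)=J(b_i;\bar p)-J(d;\bar p)+3\alpha .
\]
Since $\eps/16=\alpha/4$, inequality \eqref{eq:bias} gives, in every iteration,
\begin{equation}\label{eq:accurate}
|\hS_i-S_i(d_i)|\leq\alpha\leq\sigma_i.
\end{equation}
If the stopping test succeeds, then $\hS_i\geq\alpha$, so $\hJ(d_i)\leq\hJ(b_i)+2\alpha$. Thus $J(d_i;p^*)\leq J(b_i;p^*)+5\alpha/2$, and $5\alpha/2\leq\eps$. It remains to show that the test succeeds within $T$ iterations.

\textbf{Step 2: Invariants.} We claim that at all times
\begin{equation}\label{eq:inv}
3\sigma_i\leq S_i(g_i^\star)\leq8\sigma_i,\qquad S_i(g_i)\leq8\sigma_i .
\end{equation}
Initially both surpluses equal $3\sigma_i$.

In a promotion, $\hS_j-\sigma_j\geq6\sigma_j$, so $\sigma'\geq2\sigma_j$. By \eqref{eq:accurate} and the maximality of $\sigma'$,
\[
3\sigma'\leq\hS_j-\sigma_j\leq S_j(d_j)\leq\hS_j+\sigma_j<6\sigma'+2\sigma_j\leq7\sigma'.
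\]
In a repair, no task qualifies for promotion, so $S_i(d_i)<8\sigma_i$ for all $i$. Each new anchor is either $d_i$ or the champion, and the scales and champions do not change. Both moves therefore preserve \eqref{eq:inv}.

\textbf{Step 3: Counting promotions.} Risks lie in $[0,2]$, so $3\sigma_i\leq S_i(g_i^\star)\leq2+3\alpha<3$. Each scale starts at $\eps/4$, stays below $1$, and at least doubles when its task is promoted. Hence there are at most $ML$ promotions.

\textbf{Step 4: Counting repairs.} Consider the potential
\[
\Phi=\sum_{i=1}^M\frac{S_i(g_i)}{\sigma_i}.
\]
It starts at $3M$, and it never exceeds $8M$ by \eqref{eq:inv}. A promotion changes one term, from at most $8$ to at least $3$. So it lowers $\Phi$ by at most $5$.

For a repair, apply \eqref{eq:pool} with $q'=\bar p_z$ and average over $z$. This gives
\[
\sum_i\frac{S_i(d_i)}{\sigma_i}\geq\Phi-\frac12 .
\]
The new potential is obtained from the left side by replacing $S_j(d_j)$ with $S_j(g_j^\star)$. By \eqref{eq:accurate} and \eqref{eq:inv}, we have $S_j(d_j)<2\sigma_j$ and $S_j(g_j^\star)\geq3\sigma_j$. So a repair raises $\Phi$ by at least $1/2$.

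After $r$ repairs, therefore, $3M+r/2-5ML\leq8M$. This gives $r\leq10ML+10M$. At most $11ML+10M=T-1$ iterations fail the stopping test.
\end{proof}

\subsection{Sample and Time Efficiency}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Guarantees.} Apply Theorem~\ref{thm:tasks} with $M=m+1$. The baseline of the planning task $\omega$ is $h^\omega$, and the baseline of the prediction task is $(1-\theta)p_0+\theta u$. The bounds on episodes and batches follow from the choice of $T$ and $n$. For each objective,
\[
V^\omega(k^\omega(p);p^*)\leq J(k^\omega(p);p^*)\leq J(h^\omega;p^*)+\eps\leq V^\omega(h^\omega;p^*)+\kappa+\eps .
\]
For the prediction task,
\[
\CE(p)\leq\CE(p_0)-\log(1-\theta)+\eps B\leq\CE(p_0)+\eps(B+\log2).
\]
These are $(a)$ and $(b)$.

\textbf{Step 2: Sensitivity of post-processing.} We count exponentials, logarithms, and evaluations of the given losses and kernels as unit operations. Fix $z$, take $w_i=1/\sigma_i\leq1/\alpha$, and use the notation of the proof of Lemma~\ref{lem:pool}. Let $\eta=t|\cY|^H/\theta$, and suppose that $\eta\leq1/2$.

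Each coordinate of $q_t$ is within a factor $1\pm\eta$ of that of $q$. So each response distribution changes by $O(\eta)$ in $\ell_1$, and the prediction score changes by $O(\eta)$. The values $Q$ and $W$ in \eqref{eq:soft} lie in $[0,1]$, and the soft minimum is $1$-Lipschitz in $\ell_\infty$. These values therefore change by $O(H\eta)$, and each action distribution changes by $O(\tau H\eta)$ in $\ell_1$. By \eqref{eq:gibbs}, the penalty of the planned policy at $s$ is $W(s)-\bE_aQ(s,a)$, which changes by $O((1+\tau)H\eta)$. Summing over rounds and tasks gives
\[
|G(q_t,q')-G(q,q')|\leq\Lambda t\quad\text{for }t\leq1/\Lambda,
\qquad \Lambda=O\big(M(1+\tau)H^2|\cY|^H/\eps^2\big).
\]

\textbf{Step 3: Computing the pool.} We use conditional gradient steps \citep{fw}, starting at $q=u$. A linear function of the transcript coordinates is minimized over $\cQ$ by one backward pass, which takes a minimum over responses and a sum over actions. So we can find $q'\in\cQ_\theta$ that minimizes $G(q,\cdot)$.

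If $G(q,q')\geq-1/2$, then \eqref{eq:pool} holds at $z$. Otherwise we move to $q_t$ with $t=1/(4\Lambda)$. Then $G(q_t,q')\leq-1/4$, and \eqref{eq:step} gives $R(q_t)\leq R(q)-t/4$. Since $0\leq R\leq2M/\alpha$, there are at most $32\Lambda M/\alpha$ steps.

This computation uses only the scales and the anchors at $z$. The learner therefore stores its sequence of promotions and repairs, and replays that sequence at any context where it needs the simulator. It never enumerates $\cZ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reduction}]
Use the outputs of the $m$ algorithms as baselines in Theorem~\ref{thm:main}, and take a union bound. If $\cH$ is finite, run each of its policies $O(\eps^{-2}\log(2m|\cH|/\delta))$ times. With probability $1-\delta$, this estimates all $m|\cH|$ losses within $\eps/2$. The empirical minimizers then serve as baselines.
\end{proof}

\subsection{Collaborative Outcome Indistinguishability}

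\begin{proof}[Proof of Theorem~\ref{thm:coi}]
We use the same $M=m+1$ tasks and baselines. The weights are now equal, and we pool only over simulators that agree with all measurements.

\textbf{Step 1: The algorithm.} Let $\beta=\eps/8$, and allow $\lceil4M/\beta\rceil+1$ iterations. Use $\widetilde O(\eps^{-2})$ episodes per measurement, so that with probability $1-\delta$ every measurement is within $\beta/2$ of $J(\cdot;p^*)$. We work on this event. By \eqref{eq:bias}, every measurement is then within $\beta$ of $J(\cdot;\bar p)$. Each anchor and champion carries the measurement made when it was produced.

First measure the baselines, and the decisions $(h,\ell^\omega)$ for $h\in\cH$ and $\omega\in\Omega$. The same episodes of $h$ serve for every $\omega$. Set $g_i=g_i^\star=b_i$. In each iteration, let
\[
\cC=\{p\in\cP_\theta:\ |J(d;p)-\hJ(d)|\leq\beta\text{ for every measurement made so far}\}.
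\]
This set is closed and convex, and it contains $\bar p$. Choose $p\in\cC$ that minimizes
\[
R(p)=\sum_i\big[J(g_i;p)-J(k_i(p);p)\big].
\]
Measure each $d_i=k_i(p)$, and sort the tasks into three cases:
\begin{enumerate}
\item[(i)] $\hJ(d_i)<\hJ(g_i^\star)-3\beta$. The update is $g_i=g_i^\star=d_i$.
\item[(ii)] $\hJ(d_i)>\hJ(g_i^\star)+3\beta$. The update is $g_i=g_i^\star$.
\item[(iii)] Neither inequality holds. The update is $g_i=d_i$.
\end{enumerate}
If every task is in case (iii) and $R(p)\leq\beta$, return $p$. Otherwise perform the updates. They preserve
\begin{equation}\label{eq:inv2}
|\hJ(g_i)-\hJ(g_i^\star)|\leq3\beta,\qquad \hJ(g_i^\star)\leq\hJ(b_i).
\end{equation}

\textbf{Step 2: Termination.} The potential
\[
\Psi=\sum_i\big[J(g_i;\bar p)+J(g_i^\star;\bar p)\big]
\]
lies in $[0,4M]$. By Lemma~\ref{lem:pool}, replacing every $g_i$ by $d_i$ lowers $\Psi$ by at least $R(p)\geq0$. Each task in case (i) also lowers its champion's term by more than $\beta$. Each task in case (ii) lowers its anchor's term by more than $\beta$ when $d_i$ is replaced by $g_i^\star$. So every iteration that does not stop lowers $\Psi$ by more than $\beta$. The algorithm therefore stops within its allowance, having used $\widetilde O(|\cH|/\eps^2+M^2/\eps^3)$ episodes.

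\textbf{Step 3: Guarantees.} At termination, case (iii) and \eqref{eq:inv2} give $J(d_i;p^*)\leq J(b_i;p^*)+4\beta$. Since $4\beta\leq\eps$, properties $(a)$ and $(b)$ follow as in Theorem~\ref{thm:main}. Hypothesis-OI holds with error $3\beta/2$ because $p\in\cC$.

For Decision-OI, note that each summand of $R(p)$ lies in $[0,\beta]$. Hence
\begin{align*}
|J(d_i;p)-J(d_i;p^*)|
&\leq|J(d_i;p)-J(g_i;p)|+|J(g_i;p)-\hJ(g_i)|\\
&\qquad+|\hJ(g_i)-\hJ(d_i)|+|\hJ(d_i)-J(d_i;p^*)|\\
&\leq\beta+\beta+6\beta+\beta/2\leq2\eps .
\end{align*}
For a planning task, $J-V^\omega$ lies in $[0,\kappa]$ under both $p$ and $p^*$. So the Decision-OI error is at most $2\eps+\kappa$.
\end{proof}

\section{Lower Bounds and the Role of Adaptivity}\label{app:lower}

In both constructions, the baseline always takes a safe action $a_0$ whose loss is known. Unused objectives are filled with the zero loss.

\begin{proof}[Proof of Theorem~\ref{thm:lower}$(a)$]
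Let $K=\lfloor m/2\rfloor$, $\cA=\{a_0,a_1,\dots,a_K\}$ and $\cY=\{0,1\}$. For $j\in[K]$, the objective $(j,+)$ has loss $y$ on action $a_j$, and the objective $(j,-)$ has loss $1-y$ on $a_j$. Both have loss $1/2$ on $a_0$ and loss $1$ on all other actions. Put $\Delta=4\eps\leq1/4$. For $v\in\{-1,+1\}^K$, the human $p_v$ answers $1$ to $a_j$ with probability $1/2+v_j\Delta$, and always answers $0$ to $a_0$.

For any simulator $p$, let $x=\tau(1/2-p(1\mid a_j))$. The planners for $(j,+)$ and $(j,-)$ choose $a_0$ with probabilities at most $1/(1+\exp(x))$ and $1/(1+\exp(-x))$. These probabilities sum to at most $1$, and this remains true after averaging over a lottery of simulators.

Under $p_v$, every action other than $a_0$ has excess loss at least $\Delta$ for the objective $(j,v_j)$. An $\eps$-omnimechanism must therefore make that planner choose $a_0$ with probability at least $3/4$. The opposite planner then does so with probability at most $1/4$. So a successful output determines $v$.

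Fix $v$, and let $v'$ differ from it only at $j$. The distributions of the learner's run under $p_v$ and $p_{v'}$ have total variation distance at least $1/3$. By Pinsker's inequality, their KL divergence is at least $2/9$. Let $N_j$ count the plays of $a_j$. By the chain rule, the divergence equals
\[
\bE_v[N_j]\cdot\KL\big(\mathrm{Ber}(\tfrac12+\Delta)\,\|\,\mathrm{Ber}(\tfrac12-\Delta)\big)
\leq\bE_v[N_j]\,\frac{4\Delta^2}{1/4-\Delta^2}\leq22\Delta^2\,\bE_v[N_j].
\]
Summing over $j$ shows that the expected number of episodes is at least $K/(99\Delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}$(b)$]
\textbf{Step 1: Construction.} Let $K$ be the largest multiple of $4$ with $2K\leq m$. By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most an $\exp(-K/8)$ fraction of $\{0,1\}^K$. A greedy choice therefore gives a code $C\subseteq\{0,1\}^K$ with minimum distance at least $K/4$ and $|C|\geq\exp(K/8)$.

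The actions are $a_0$ and the codewords. A response is a subset $y\subseteq[K]$ of size $K/4$. There is one objective for each $(j,b)\in[K]\times\{0,1\}$. Its loss on $a_0$ is $7/8$. Its loss on a codeword $x$ is $0$ if $x_j=b$ and $j\in y$, and is $1$ otherwise.

Draw a codeword $x^*$ and a response $y^*$ uniformly and independently. The human answers $y^*$ to $x^*$. To any other codeword $x$, the human answers with the first $K/4$ positions at which $x$ differs from $x^*$. The answer to $a_0$ is a fixed set.

If $j\notin y^*$, then every codeword has real loss $1$ for the objective $(j,x^*_j)$. This is immediate for $x^*$. For $x\neq x^*$, a position $j$ in the response has $x_j\neq x_j^*$.

\textbf{Step 2: Some planner leaves the safe action.} Every response has size $K/4$. So for any simulator $p$ there is a position $j=j(p,x^*)$ that belongs to the simulated response to $x^*$ with probability at least $1/4$. For the objective $(j,x_j^*)$, the simulated loss of $x^*$ is then at most $3/4<7/8$. Its planner therefore chooses $a_0$ with probability at most $1/2$. If $j\notin y^*$, its real excess loss is at least $1/16>\eps$.

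\textbf{Step 3: A fixed experiment misses $x^*$.} Suppose that a nonadaptive learner uses at most $|C|/2$ episodes. Its actions are independent of $(x^*,y^*)$, so with probability at least $1/2$ it never plays $x^*$. Given this event, $y^*$ is uniform and independent of $(p,x^*)$. Thus $j\notin y^*$ with conditional probability $3/4$. The learner fails with probability at least $3/8>1/3$ on average, and hence for some fixed human.
\end{proof}

\begin{proposition}\label{prop:list}
There is a nonadaptive learner that uses $\exp(\widetilde O(m))$ episodes and returns a $(2\eps+\kappa)$-omnimechanism with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
The simulator in Algorithm~\ref{alg:main} depends on the data only through the sequence of moves. With exact measurements, a move is specified by a task and by either a repair or one of at most $L$ new scales. So there is a list of at most $(M(L+1))^T$ simulators, known in advance, that contains an $(\eps+\kappa)$-omnimechanism for every human. Estimate within $\eps/4$ the losses of the baselines and of all policies planned from this list. Return the simulator whose largest estimated excess loss is smallest.
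\end{proof}

\section{Theoretical Guarantee for Lotteries in Section~\ref{sec:ext}}

\begin{proof}[Proof of Proposition~\ref{prop:lottery}]
For each test $j=(i,f,\pm)$, define
\[
\Gamma_j(p,q)=\pm\big[V^f(k_i(p);q)-V^f(k_i(p);p)\big].
\]
This is affine in the sequence form of $q$. Fix a finite set $\mathcal N$ of simulators such that every simulator $q$ has some $p\in\mathcal N$ with $|V^f(\pi;q)-V^f(\pi;p)|\leq\eps/2$ for all $\pi$ and $f$. Such a set exists by compactness.

Let $w$ be a distribution over tests. For every $q$, some $p\in\mathcal N$ has $\sum_jw_j\Gamma_j(p,q)\leq\eps/2$. By the minimax theorem, there is a distribution $\nu_w$ on $\mathcal N$ with
\[
\bE_{p\sim\nu_w}\sum_jw_j\Gamma_j(p,q)\leq\eps/2\qquad\text{for every simulator }q.
\]

Run exponential weights over the tests for $T'$ steps \citep{hedge}. At step $t$, with weights $w_t$, draw $p_t\sim\nu_{w_t}$ and run one episode of each $k_i(p_t)$. This gives gains $\widehat\Gamma_{j,t}\in[-1,1]$ whose means, given the earlier steps, are $\bE_{p\sim\nu_{w_t}}\Gamma_j(p,p^*)$. The regret bound states that for every $j$,
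\[
\sum_t\widehat\Gamma_{j,t}\leq\sum_t\sum_{j'}w_{t,j'}\widehat\Gamma_{j',t}+O\Big(\sqrt{T'\log(2M|\cF|)}\Big).
\]
Apply Azuma's inequality to both sides, with a union bound over $j$. With probability at least $1-\delta$, the average $\nu$ of the distributions $\nu_{w_t}$ satisfies
\[
\bE_{p\sim\nu}\Gamma_j(p,p^*)\leq\frac\eps2+O\Big(\sqrt{\log(2M|\cF|/\delta)/T'}\Big)
\]
for every $j$. Taking $T'=O(\eps^{-2}\log(2M|\cF|/\delta))$ makes the right side at most $\eps$, and the algorithm uses $MT'$ episodes.
\end{proof}

\end{document}
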